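# ADDITIVE INTERACTIVE REGRESSION MODELS: THE EXACT COST OF AN ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

This paper determines how much harder it can be to estimate an additive interactive regression (AIR) model than to estimate its components in separate experiments. The finite sample bound of Andrews and Whang holds for every design of the regressors, but it loses a factor equal to the number of components. We replace this factor by an explicit constant that depends only on the smoothness per variable.

For components in Sobolev balls, a shrinkage series estimator has mean average squared error at most $\kappa$ times the sum of the components' Pinsker risks, plus the variance of the intercept. The bound holds for every sample size, design, and pattern of interactions. With two derivatives, $\kappa\approx1.048$ for additive models and $\kappa\approx1.160$ for pairwise interactions. We construct designs on which no estimator achieves a smaller constant as the number of regressors grows. The constant is also attained with data-dependent smoothing parameters.

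## 1. INTRODUCTION

This paper studies the minimax mean average squared error (MASE) in AIR models when nothing is assumed about the regressors. The regression function of such a model is a sum of $D$ components, each depending on at most $A$ of the $d$ regressors.

Andrews and Whang [1, Theorem 1] bound the MASE of a least-squares series estimator by $D$ times the sum of the MASEs in $D$ single-component models that share the error variance among them. In effect, the sum of the squared biases is multiplied by $D$. Suppose that each component has $a$ arguments and smoothness $s$, and put $\alpha=s/a$. The best truncation then gives a bound of order $D^{1+1/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}$.

Much is now known about rates of convergence. Stone [18,19] and Huang [6] treat fixed $d$. Raskutti, Wainwright, and Yu [15] and Tan and Zhang [20] treat sparse additive models. For growing $d$, the rate $Dn^{-2\alpha/(2\alpha+1)}$ is obtained by Bhattacharya, Fan, and Mukherjee [2] for interaction models, up to logarithms, and by Ferrere, Gamboa, and Loubes [3] for additive models. Both papers assume bounds on the joint density of the regressors that are uniform in $d$. Linear dependence on $D$ also arises in kernel ridge regression, where effective dimensions can be added over components; see Kandasamy and Yu [8]. We do not claim this order of magnitude as new.

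Exact constants originate with Pinsker [14]; see Nussbaum [13] and Speckman [17] for regression and Golubev [4] for additive regression. Horowitz, Klemelä, and Mammen [5] show that, with $d$ fixed and a regular design, an additive component can be estimated to first order as well as if the others were known. Jirak, Meister, and Rohde [7] explain this through asymptotic equivalence. These results do not cover unrestricted designs, in which functions of different regressors may be linearly dependent. Finding Pinsker's constant for interaction models of diverging dimension is raised as a problem in [2].

We solve this problem for the criterion and the unrestricted designs of [1]. Let $P$ denote Pinsker's risk for one component. In the model with all interactions up to order $A$, with $\alpha=s/A>1/2$, the minimax MASE under the least favorable design is asymptotic to

$$
\kappa(\alpha)\binom dA P,\qquad\text{where}\quad 
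\kappa(\alpha)=\left(2^{-1/\alpha}\,\frac{4\alpha+1}{4\alpha-2}\right)^{2\alpha/(2\alpha+1)}. \tag{1.1}
$$

This holds whenever $d\to\infty$ and the displayed risk tends to zero. The constant exceeds one, so the sum of the Pinsker risks cannot be attained on all designs. The excess, however, stays bounded as $D$ grows, and it is small for smooth functions. The upper bound follows from a concavity argument. Most of the work lies in constructing the designs that match it.

Section 2 introduces the model and the estimator. Section 3 gives a finite sample bound for arbitrary series functions in which no factor $D$ appears. Section 4 proves the upper and lower bounds behind (1.1). Section 5 shows that the constant is attained without knowledge of the components' smoothness, their norms, or the error variance.

## 2. SHRINKAGE SERIES ESTIMATORS OF AIR MODELS

The model is

$$
Y_i=g(x_i)+U_i,\quad i=1,\dots,n,\qquad g(x)=\mu+\sum_{S\in\mathcal S}g_S(x_S). \tag{2.1}
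$$

Here $\mu\in\mathbb R$, and $\mathcal S$ is a known family of $D$ nonempty subsets of $\{1,\dots,d\}$, each of size at most $A$. The vector $x_S$ contains the coordinates of $x$ in $S$. The design $x_1,\dots,x_n$ is nonrandom and arbitrary.¹

We identify a function with its vector of values at the design points. Write $|\cdot|$ for the Euclidean norm, $\|f\|_n^2=|f|^2/n$, and

$$\mathrm{MASE}(\hat g,g)=E\|\hat g-g\|_n^2 .$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**Assumption A.1.** $EU=0$, and $\sigma^2I-EUU'$ is positive semidefinite.

This allows heteroskedastic errors. Throughout, $\varepsilon^2=\sigma^2/n$.

For each $S$, take countably many series functions $z_{Sk}(x_S)$ and weights $w_{Sk}>0$ with $\sum_{S,k}w_{Sk}\|z_{Sk}\|_n^2<\infty$. Let $\Pi$ be the projection of $\mathbb R^n$ onto the constant vectors. Define

$$
K=\frac1n\sum_{S,k}w_{Sk}(I-\Pi)z_{Sk}z_{Sk}'(I-\Pi),\qquad H=\Pi+\eta(K),\qquad \hat g=HY. \tag{2.2}
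$$

The function $\eta(\lambda)=(1-\lambda^{-1/2})_+$, with $\eta(0)=0$, acts on the eigenvalues of $K$. It is Pinsker's filter, applied in an eigenbasis determined by the design, as in Speckman [17]. Since $K\Pi=0$, the matrix $H$ is symmetric with eigenvalues in $[0,1]$. The vector $\hat g$ lies in the span of the constant and the series functions.

## 3. AIR MODELS VERSUS THEIR SEPARATE COMPONENTS

The variance of $\hat g$ is governed by $\eta^2$, which is not concave. Its least concave majorant is

$$
\varphi(\lambda)=\begin{cases}\lambda/16,&0\le\lambda\le4,\\ (1-\lambda^{-1/2})^2,&\lambda\ge4.\end{cases} \tag{3.1}
$$

Indeed, the two pieces have the same value and slope at $4$, and the second has second derivative $2\lambda^{-3}-\frac32\lambda^{-5/2}<0$. For $1\le\lambda\le4$ and $t=\lambda^{-1/2}$, we have $\eta(\lambda)^2/\lambda=t^2(1-t)^2\le1/16$. Thus $\varphi$ is increasing and concave, and $\eta^2\le\varphi$.

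**THEOREM 1.** *Suppose Assumption A.1 holds and $g_S=\sum_k\theta_{Sk}z_{Sk}$ at the design points for each $S$. Then*

$$
\mathrm{MASE}(\hat g,g)\le\varepsilon^2+\sum_{S\in\mathcal S}\sum_k\left\{\frac{\theta_{Sk}^2}{w_{Sk}}+\varepsilon^2\varphi\big(w_{Sk}\|z_{Sk}\|_n^2\big)\right\}. \tag{3.2}
$$

**Comment 1.** Each component contributes to (3.2) exactly what it would contribute if it were the only one. The bound does not involve the dependence between components.

**Comment 2.** Theorem 1 applies under the type of approximation condition used in [1]. Suppose that $\|g_S\|_n\le C$, and that the first $m$ series functions approximate $g_S$ to within $Cm^{-\alpha}$ in $\|\cdot\|_n$ for every $m$, where $\alpha>1/2$. Orthonormalize the functions of each component in order, replacing redundant ones by zero. Then $\sum_{k>m}\theta_{Sk}^2\le C^2m^{-2\alpha}$. Take $w_{Sk}=(h/k)^{2\alpha+1}$ for $k\le h$ and $w_{Sk}=(h/k)^{\alpha+1/2}$ for $k>h$. Summation over dyadic blocks bounds (3.2) by a constant times $D(h^{-2\alpha}+h/n)$ for $h\ge1$. The corresponding bound in [1, (4.5)] is of order $D^2h^{-2\alpha}+Dh/n$.

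**Proof of Theorem 1.** We may assume that the sequence $\beta=(\theta_{Sk}/\sqrt{w_{Sk}})$ is square summable. Let $B:\ell^2\to\mathbb R^n$ have columns $(w_{Sk}/n)^{1/2}(I-\Pi)z_{Sk}$. Then $BB'=K$ and $(I-\Pi)g=\sqrt nB\beta$. Also, $I-H=(I-\eta(K))(I-\Pi)$. Since $\lambda(1-\eta(\lambda))^2\le1$, the squared bias satisfies

$$
\|(I-H)g\|_n^2=|(I-\eta(K))B\beta|^2\le|\beta|^2. \tag{3.3}
$$

The variance is at most $\varepsilon^2\operatorname{tr}H^2\le\varepsilon^2(1+\operatorname{tr}\varphi(K))$. The operators $K$ and $B'B$ have the same nonzero eigenvalues, and $\varphi(0)=0$. Jensen's inequality, applied to the spectral measure of $B'B$ at each coordinate vector, gives

$$
\operatorname{tr}\varphi(K)=\sum_{S,k}[\varphi(B'B)]_{Sk,Sk}\le\sum_{S,k}\varphi\big([B'B]_{Sk,Sk}\big)\le\sum_{S,k}\varphi\big(w_{Sk}\|z_{Sk}\|_n^2\big). \tag{3.4}
$$

Adding the squared bias and the variance proves (3.2). ∎

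## 4. EXACT MINIMAX CONSTANTS

### 4.1. An Upper Bound for Every Design

From now on $x_i\in[0,1]^d$. Let $\mathbb Z_*=\mathbb Z\setminus\{0\}$. We use the real trigonometric functions

$$z_k(x)=\cos(2\pi k'x)+\sin(2\pi k'x),\qquad k\in\mathbb Z_*^a,$$

which are orthonormal on $[0,1]^a$. For $s>a/2$ and $L>0$, define the periodic Sobolev ball²

$$
\mathcal W(a,s,L)=\Big\{\sum_{k\in\mathbb Z_*^a}\theta_kz_k:\ \sum_k|k|^{2s}\theta_k^2\le L^2\Big\}.
$$

**Assumption A.2.** For each $S\in\mathcal S$, $g_S\in\mathcal W(|S|,s_S,L_S)$, where $\alpha_S=s_S/|S|>1/2$.

Let $\omega_a$ be the volume of the unit ball in $\mathbb R^a$, and put $\alpha=s/a$. Direct integration, with the second integral split at $u=2^{-1/\alpha}$, gives

$$
\begin{aligned}
V(\alpha)&=\int_0^\infty\eta(u^{-2\alpha})^2\,du=\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)},\\
V^*(\alpha)&=\int_0^\infty\varphi(u^{-2\alpha})\,du=\frac{2^{-1/\alpha}\alpha^2(4\alpha+1)}{(\alpha+1)(4\alpha^2-1)}.
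\end{aligned} \tag{4.1}
$$

Pinsker's risk is

$$
P(a,s,L)=\min_{h>0}\{L^2h^{-2s}+\varepsilon^2\omega_aV(\alpha)h^a\}
=\big((2\alpha+1)L^2\big)^{\frac1{2\alpha+1}}\Big(\frac{\alpha\omega_a\varepsilon^2}{\alpha+1}\Big)^{\frac{2\alpha}{2\alpha+1}}. \tag{4.2}
$$

By [14], this is asymptotically the minimax risk over $\mathcal W(a,s,L)$ when the coefficients are observed with independent $N(0,\varepsilon^2)$ errors. We use this fact only for interpretation.

Comparing (1.1) with (4.1) shows that $\kappa=(V^*/V)^{2\alpha/(2\alpha+1)}>1$. Hence

$$
\kappa(\alpha)P(a,s,L)=\min_{h>0}\{L^2h^{-2s}+\varepsilon^2\omega_aV^*(\alpha)h^a\}. \tag{4.3}
$$

The minimizer in (4.3) is determined by

$$
L^2=\varepsilon^2h^{2s+a}\,\omega_aV^*(\alpha)/(2\alpha). \tag{4.4}
$$

**THEOREM 2.** *Suppose Assumptions A.1 and A.2 hold. Define $\hat g$ by (2.2) with $z_{Sk}=z_k(x_S)$ and $w_{Sk}=(|k|/h_S)^{-2s_S}$, where $h_S$ solves (4.4) for component $S$. Then, for every $n$, $d$, $\mathcal S$, and design,*

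$$
\mathrm{MASE}(\hat g,g)\le\frac{\sigma^2}n+\sum_{S\in\mathcal S}\kappa(\alpha_S)\,P(|S|,s_S,L_S). \tag{4.5}
$$

**Comment 1.** We have $\kappa(1)=(5/4)^{2/3}\approx1.160$, $\kappa(2)\approx1.048$, and $\kappa(3)\approx1.027$. The constant tends to one as $\alpha\to\infty$ and to infinity as $\alpha\downarrow1/2$.

**Comment 2.** Periodicity can be dropped in additive models of integer smoothness $s$. A function on $[0,1]$ with $\int(f^{(s)})^2\le(2\pi)^{2s}L^2$ is a polynomial of degree at most $s$ plus a member of $\mathcal W(1,s,L)$. If these polynomials are included in the range of $\Pi$, the same proofs give (4.5) with first term $(1+sD)\sigma^2/n$.

**Proof of Theorem 2.** Fix $S$ and omit it from the notation. Its bias term in (3.2) is at most $L^2h^{-2s}$. Since $z_k^2+z_{-k}^2=2$ everywhere and $w_k=w_{-k}$, concavity gives

$$\varphi(w_k\|z_k\|_n^2)+\varphi(w_{-k}\|z_{-k}\|_n^2)\le2\varphi(w_k).$$

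Each $k\in\mathbb Z_*^a$ is the vertex farthest from the origin of exactly one unit lattice cube, and these cubes tile $\mathbb R^a$. Monotonicity of $\varphi$ therefore yields

$$
\sum_k\varphi(w_k\|z_k\|_n^2)\le\int_{\mathbb R^a}\varphi\big((|\xi|/h)^{-2s}\big)\,d\xi=\omega_aV^*(\alpha)h^a. \tag{4.6}
$$

Apply (4.3) and sum over $S$. ∎

### 4.2. Least Favorable Designs

Consider the complete model of order $A$, in which $\mathcal S$ contains all nonempty sets of size at most $A$. For $A=1$ this is the additive model. Let $\mathcal G$ be the class of functions (2.1) with $g_S\in\mathcal W(|S|,s,L)$ for all $S$. For independent $N(0,\sigma^2)$ errors, define

$$
\mathcal R_n=\sup_{x_1,\dots,x_n\in[0,1]^d}\ \inf_{\tilde g}\ \sup_{g\in\mathcal G}\mathrm{MASE}(\tilde g,g).
$$

The infimum is over all estimators, linear or not, and these may depend on the design and on $s$, $L$, and $\sigma$. Write $D_A=\binom dA$, $P=P(A,s,L)$, and $\alpha=s/A$.

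**THEOREM 3.** *Fix $A\ge1$ and $s>A/2$. Let $d$, $L$, and $\sigma$ depend on $n$ in such a way that*

$$
d\to\infty,\qquad D_AP/\sigma^2\to0,\qquad P/(\varepsilon^2\log d)\to\infty. \tag{4.7}
$$

*Then $\mathcal R_n/(D_AP)\to\kappa(\alpha)$.*

**Comment 1.** For fixed $L$ and $\sigma$, (4.7) says only that $d\to\infty$ and $d^A=o(n^{2\alpha/(2\alpha+1)})$. The growth of $d$ may be arbitrarily slow. Thus no estimator satisfies (4.5) with a smaller constant. We do not determine the best constant for a given finite $d$ or for each incomplete family $\mathcal S$.

**Comment 2.** The designs in the proof are samples from distributions under which every regressor is uniform on $[0,1]$. The excess over Pinsker's constant is produced by dependence among the regressors.

**Comment 3.** The proof of Theorem 1 indicates what to construct. The equality $\eta^2=\varphi$ holds only at zero and on $[4,\infty)$. At a frequency of weight $w\ge4$, the series functions of different components should therefore be orthogonal. At a frequency of weight $w<4$, their Gram matrix should have only the eigenvalues $0$ and $4/w$. One distribution of the regressors must achieve this, approximately, at all relevant frequencies at once.

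Two lemmas provide such a distribution. The first prescribes the structure factor of a finite point configuration on a band of frequencies. Realizability questions of this type come from statistical physics; see Kuna, Lebowitz, and Speer [10] and Zhang and Torquato [21]. We prove the version needed here.

Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\widehat f(\xi)=\int e(\xi t)f(t)\,dt$. Fix $M>1$ and let $\Lambda=\{\xi\in\mathbb R:1/M\le|\xi|\le M\}$.

**LEMMA 1.** *Let $\gamma$ be a real, even, infinitely differentiable function with $\sup|\gamma|<1$. For every sufficiently large even $m$, there are real random variables $T_1,\dots,T_m$ such that*

$$
E\,e(\xi(T_l-T_{l'}))=\frac{\gamma(\xi)}{m-1}\qquad\text{for all } l\ne l' \text{ and } \xi\in\Lambda. \tag{4.8}
$$

**Proof of Lemma 1.** For a random $m$-vector $T$, put $F_T(\xi)=m^{-1}E|\sum_le(\xi T_l)|^2$. After a uniformly random permutation of the coordinates, the left side of (4.8) equals $(F_T(\xi)-1)/(m-1)$. It therefore suffices to obtain $F_T=1+\gamma$ on $\Lambda$. We first do so approximately and then cancel the error by mixing two distributions.

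For $j=1,2$, let $f_j$ be the convolution of $(\sin(t/M)/t)^4$ with $(1+t^2)^{-j}$, normalized to be a density. It is even and lies between two positive multiples of $(1+t^2)^{-j}$. Its Fourier transform vanishes for $|\xi|\ge2/(\pi M)$, and hence on $\Lambda$. Let $\chi$ be a real, even, smooth function that equals one on $\Lambda$ and has compact support not containing zero. Choose $\beta\in(0,1)$ with $\sup|\gamma|<1-\beta$.

Let $u$ be the real, even Schwartz function with $\widehat u=\chi\,(1+\gamma/(1-\beta))^{1/2}$. Its integral is zero. For large $m$, the function $p_m=f_2+u/\sqrt m$ is thus a density with $f_2/2\le p_m\le2f_2$. Divide the line into $m$ intervals of $p_m$-probability $1/m$. Draw the $T_l$ independently, with $T_l$ having the conditional distribution on the $l$th interval. Separating the mean and the variance of $\sum_le(\xi T_l)$ gives, on $\Lambda$,

$$
F_T=m|\widehat p_m|^2+\delta_m=1+\frac\gamma{1-\beta}+\delta_m,\qquad \delta_m(\xi)=E(1-\cos2\pi\xi\Delta_m). \tag{4.9}
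$$

Here $\Delta_m$ is the difference of two conditionally independent draws from one uniformly chosen interval.

Each of these two draws has density $p_m\le2f_2$. The draws are therefore tight, and $\Delta_m^2$ is uniformly integrable. Since $p_m\ge f_2/2$, the intervals that meet a fixed compact set have length $O(1/m)$. It follows that $\Delta_m\to0$ in probability and that $E\Delta_m^2\to0$. Consequently, $\delta_m$ and its first two derivatives tend to zero uniformly on compact sets. Two integrations by parts show that the real, even function $u_m$ with $\widehat u_m=\chi\delta_m$ satisfies $\sup_t(1+t^2)|u_m(t)|\to0$. Its integral is zero, so

$$q_m=f_1-\frac{1-\beta}\beta\,u_m$$

is a density for large $m$.

Form a second vector $\tilde T$ from $m/2$ independent pairs. In each pair, the first member has density $f_1$, and the second is the first plus an independent draw from $q_m$. On $\Lambda$, the terms of $F_{\tilde T}$ that involve two different pairs vanish. Hence

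$$F_{\tilde T}=1+\widehat q_m=1-\frac{1-\beta}\beta\,\delta_m\quad\text{on }\Lambda .$$

Use $T$ with probability $1-\beta$ and $\tilde T$ with probability $\beta$. By (4.9), the mixture has $F=1+\gamma$ on $\Lambda$. ∎

For a square matrix $G$, let $\tau(G)$ be its trace divided by its dimension.

**LEMMA 2.** *Let $q\ge A$ be an integer and let $\delta>0$. Let $\rho:\Lambda^A\to[1,\infty)$ be continuous and even in each coordinate. There exist a finite set $J$, real random variables $W_{cj}$ for $1\le c\le q$ and $j\in J$, and a set $\Xi\subset\Lambda^A$ with the following properties.*

*(a) $\Xi$ is a finite union of closed boxes, is invariant under changes of sign of the coordinates, and satisfies $\operatorname{vol}(\Lambda^A\setminus\Xi)\le\delta$.*

*(b) For every $\xi\in\Xi$ and every $C=\{c_1<\dots<c_A\}\subset\{1,\dots,q\}$, the matrix*

$$
G_C(\xi)=\Big[E\,e\Big(\sum_{i=1}^A\xi_i(W_{c_ij_i}-W_{c_ij_i'})\Big)\Big]_{j,j'\in J^A} \tag{4.10}
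$$

*is real and satisfies $\tau\big(G_C(\xi)\,(G_C(\xi)-\rho(\xi)I)^2\big)\le\delta$.*

Every matrix of the form (4.10) is positive semidefinite with unit diagonal. We call $c$ the color of $W_{cj}$.

**Proof of Lemma 2.** Choose disjoint closed intervals $I_1,\dots,I_R$ in $[1/M,M]$. For $r\in\{1,\dots,R\}^A$, put $\Xi_r=\{\xi:|\xi_i|\in I_{r_i}\text{ for all }i\}$, and let $\Xi=\bigcup_r\Xi_r$. We take the intervals to cover enough of $[1/M,M]$ that (a) holds. We also take them short enough that $|\rho-\rho_r|\le\sqrt\delta/2$ on $\Xi_r$ for some constants $\rho_r\ge1$. Let $\chi_1,\dots,\chi_R$ be smooth, even functions with values in $[0,1]$ such that $\chi_t$ equals one on $I_t$ and zero on the other intervals. Fix $b\in(0,1)$ so close to one that

$$
\rho_r^{3-b^A}-\rho_r^2<\delta/4\quad\text{for all }r. \tag{4.11}
$$

Let $m$ be large and even. Let $Q$ be the $m\times m$ matrix with zero diagonal and all other entries $1/(m-1)$. Its eigenvalues are $1$, once, and $-1/(m-1)$, with multiplicity $m-1$. Thus

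$$
\tau(Q)=0,\qquad\tau(Q^2)=\frac1{m-1},\qquad\tau(Q^3)=\frac{m-2}{(m-1)^2}. \tag{4.12}
$$

We define an elementary array $(T_{cl})_{c\le q,\,l\le m}$ of type $(C,r)$ as follows. Draw signs $\iota_1,\dots,\iota_A$ uniformly among those with product $-1$. The signs in any proper subset are independent and have mean zero. Given the signs, draw the $q$ rows independently from Lemma 1, using $\gamma=\iota_ib\chi_{r_i}$ for row $c_i$ and $\gamma=0$ for rows outside $C$.

Given the signs, a row drawn with the function $\gamma$ has Gram matrix $I+\gamma(\xi_i)Q$ at frequency $\xi_i\in\Lambda$. The matrix (4.10) of the array, for a set of colors $\tilde C$, is the expectation of the Kronecker product of these row matrices. If $\tilde C\ne C$, only a proper subset of the signs occurs, and the expectation is $I$. If $\tilde C=C$, the expectation is

$$I-b^A\prod_{i=1}^A\chi_{r_i}(\xi_i)\,Q^{\otimes A}.$$

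This equals $I-b^AQ^{\otimes A}$ on $\Xi_r$ and $I$ on the rest of $\Xi$.

For each pair $(C,r)$, take $N_r=\lceil(m-1)^Ab^{-2A}\log\rho_r\rceil$ arrays of that type, all independent. List them as $T^1,\dots,T^N$, and set

$$J=\{1,\dots,m\}^N,\qquad W_{cj}=\sum_{\nu=1}^NT^\nu_{c,j(\nu)}.$$

By independence, $G=G_C(\xi)$ is the Kronecker product of the $N$ elementary matrices, up to the ordering of its indices. In particular, it is real. For $\xi\in\Xi_r$, exactly $N_r$ factors equal $I-b^AQ^{\otimes A}$, and the others equal $I$. Since $\tau$ is multiplicative over Kronecker products, (4.12) gives, as $m\to\infty$,

$$
\tau(G^2)=\Big(1+\frac{b^{2A}}{(m-1)^A}\Big)^{N_r}\to\rho_r,
$$

$$
\tau(G^3)=\Big(1+\frac{3b^{2A}}{(m-1)^A}-\frac{b^{3A}(m-2)^A}{(m-1)^{2A}}\Big)^{N_r}\to\rho_r^{3-b^A}.
$$

Also, $\tau(G)=1$. Hence $\tau(G(G-\rho_rI)^2)\to\rho_r^{3-b^A}-\rho_r^2$. By (4.11), we can fix $m$ so that $\tau(G(G-\rho_rI)^2)\le\delta/4$ for all $r$. Then

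$$\tau\big(G(G-\rho(\xi)I)^2\big)\le2\tau\big(G(G-\rho_rI)^2\big)+2(\rho(\xi)-\rho_r)^2\le\delta.\qquad∎$$

**Proof of Theorem 3.** Let $h$ solve (4.4) with $a=A$. By (4.3),

$$
\kappa(\alpha)P=\varepsilon^2h^A\omega_AV^*(\alpha)\Big(1+\frac1{2\alpha}\Big). \tag{4.13}
$$

Thus (4.7) implies

$$
D_Ah^A/n\to0\quad\text{and}\quad h^A/\log d\to\infty. \tag{4.14}
$$

In particular, $h\to\infty$ and $L/\varepsilon\to\infty$. Since $P(a,s,L)$ is a constant times $\varepsilon^2(L^2/\varepsilon^2)^{a/(2s+a)}$, the intercept and the components of order below $A$ contribute $o(D_AP)$ to (4.5). This proves the upper bound. The lower bound takes four steps.

*Step 1: Choice of profiles.* For $\xi\in\mathbb R^A\setminus\{0\}$, define

$$
\rho(\xi)=\max\{1,4|\xi|^{2s}\},\qquad 
v(\xi)=\begin{cases}|\xi|^{-s}-1,&|\xi|^s\le1/2,\\|\xi|^{-4s}/16,&|\xi|^s\ge1/2,\end{cases}\qquad
\psi=\frac{v\rho}{1+v\rho^2}.
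$$

These functions are positive and continuous. With $w=|\xi|^{-2s}$, substitution in each of the two regions gives $v/w=w\varphi'(w)$ and $\psi=v/w+\varphi(w)$. Integration by parts gives $\int_0^\infty u^{-2\alpha}\varphi'(u^{-2\alpha})\,du=V^*(\alpha)/(2\alpha)$. By (4.4) and (4.13), it follows that

$$
\varepsilon^2h^{2s+A}\int_{\mathbb R^A}|\xi|^{2s}v(\xi)\,d\xi=L^2,\qquad
\varepsilon^2h^A\int_{\mathbb R^A}\psi(\xi)\,d\xi=\kappa(\alpha)P. \tag{4.15}
$$

Fix $M>1$, $q\ge A$, and $0<\delta<\operatorname{vol}(\Lambda^A)$, and apply Lemma 2 to $\rho$. The resulting $J$, $W$, and $\Xi$ do not depend on $n$. Constants below may depend on them.

*Step 2: Construction of the design.* Let $B=\lfloor d/(q|J|)\rfloor$. Label $qB|J|$ of the regressors by triples $(c,l,j)$ with $c\le q$, $l\le B$, and $j\in J$. Let the variables $\zeta_{cl}$ be independent, uniform on $[0,1]$, and independent of $W$. Set

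$$
X_{clj}=\zeta_{cl}+W_{cj}/h\pmod 1. \tag{4.16}
$$

Let any remaining regressors be independent and uniform.

Call a set $S$ of $A$ labeled regressors *good* if their colors are distinct, and order its coordinates by color. The number of good sets is $D^*=\binom qA(B|J|)^A$, and

$$
D^*/D_A\to\prod_{i=0}^{A-1}(1-i/q). \tag{4.17}
$$

Consider the functions $z_k(X_S)$ with $S$ good and $k/h\in\Xi$. Their number $p$ is of exact order $D_Ah^A$, so $p/n\to0$. Let $\Gamma$ be their matrix of second moments. We have

$$
z_k(X_S)z_{\tilde k}(X_{\tilde S})=\cos2\pi(k'X_S-\tilde k'X_{\tilde S})+\sin2\pi(k'X_S+\tilde k'X_{\tilde S}).
$$

All coordinates of $k$ and $\tilde k$ are nonzero. Averaging over $\zeta$ therefore annihilates both terms unless $S$ and $\tilde S$ involve the same pairs $(c_i,l_i)$ and $\tilde k=\pm k$. Suppose the pairs agree. If $\tilde k=k$, the expectation is an entry of $G_C(k/h)$. If $\tilde k=-k$, it is the imaginary part of such an entry, which is zero. Hence $\Gamma$ is block diagonal, with one block $G_C(k/h)$ for each $(C,l_1,\dots,l_A,k)$.

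Draw $n$ independent copies of $X$. Let $Z$ be the $n\times p$ matrix of values of the above functions, and put $\Gamma_n=Z'Z/n$. Since $|z_k|\le\sqrt2$, we have $E\|\Gamma_n-\Gamma\|_F^2\le4p^2/n$. As the design, fix a realization for which

$$
\|\Gamma_n-\Gamma\|_F\le2p/\sqrt n. \tag{4.18}
$$

*Step 3: The Bayes risk.* Let $\Sigma$ be block diagonal like $\Gamma$, with blocks $v(k/h)G_C(k/h)$. The blocks have fixed dimension, so $\|\Sigma\|=O(1)$. Give the $p$ coefficients the prior $\theta\sim N(0,\varepsilon^2\Sigma)$, and set $\mu$ and all other coefficients to zero. Put $F(t)=t/(1+t)$. The posterior covariance of $Z\theta$ is $\sigma^2F(Z\Sigma Z'/n)$, so the Bayes risk is

$$
\mathcal B_n=\varepsilon^2\operatorname{tr}F(\Sigma^{1/2}\Gamma_n\Sigma^{1/2}).
$$

The Hoffman–Wielandt inequality bounds the Euclidean distance between the ordered eigenvalues of two symmetric matrices by their Frobenius distance. Since $F$ is 1-Lipschitz on $[0,\infty)$, replacing $\Gamma_n$ by $\Gamma$ changes the trace by at most $\sqrt p\,\|\Sigma\|\,\|\Gamma_n-\Gamma\|_F$. This is $o(p)$ by (4.18).

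The blocks of $\Sigma^{1/2}\Gamma\Sigma^{1/2}$ are $vG^2$, where we omit the argument $k/h$. Write $F(v\lambda^2)=\lambda f(\lambda)$ with $f(\lambda)=v\lambda/(1+v\lambda^2)$. Then $f(\rho)=\psi$ and $|f'|\le v$. The Cauchy–Schwarz inequality, the identity $\tau(G)=1$, and Lemma 2(b) give

$$
\tau\big(F(vG^2)\big)\ge\psi-v\,\tau\big(G\,|G-\rho I|\big)\ge\psi-v\sqrt\delta .
$$

For each $k$, the dimensions of the blocks add up to $D^*$. Convergence of Riemann sums on $\Xi$ now yields

$$
\mathcal B_n\ge\varepsilon^2D^*h^A\Big(\int_\Xi(\psi-v\sqrt\delta)\,d\xi-o(1)\Big). \tag{4.19}
$$

*Step 4: The Sobolev constraints.* Let $\Theta$ be the set of $\theta\in\mathbb R^p$ such that $\sum_k|k|^{2s}\theta_{Sk}^2\le L^2$ for every good $S$. For fixed $S$, the coefficients $\theta_{Sk}$ are independent under the prior, with variances $\varepsilon^2v(k/h)$. Hence $L^{-2}\sum_k|k|^{2s}\theta_{Sk}^2$ is a weighted sum of independent $\chi_1^2$ variables. By (4.15), the weights are $O(h^{-A})$, and their sum converges to

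$$\int_\Xi|\xi|^{2s}v\,d\xi\Big/\int_{\mathbb R^A}|\xi|^{2s}v\,d\xi<1 .$$

Chernoff's bound and a union bound give $\Pr(\theta\notin\Theta)\le D_A\exp(-c_0h^A)$ for some $c_0>0$ and all large $n$.

Projecting an estimator onto the compact convex set $Z\Theta$ does not increase its loss for $\theta\in\Theta$. We may therefore restrict attention to estimators with values in this set. For all $\theta$, we have $\|Z\theta\|_n^2\le2p|\theta|^2$. On $\Theta$, we have $|\theta|^2\le D_AL^2$. Under the prior, $E|\theta|^4\le3(E|\theta|^2)^2\le3D_A^2L^4$ for large $n$. By the Cauchy–Schwarz inequality, the event $\{\theta\notin\Theta\}$ contributes at most

$$
O(pD_AL^2)\Pr(\theta\notin\Theta)^{1/2}=\varepsilon^2p\;O\big(D_A^{3/2}h^{2s+A}\exp(-c_0h^A/2)\big)=o(\varepsilon^2p)
$$

to the average risk of any such estimator. The last equality uses (4.14). Since $\Theta$ parametrizes a subset of $\mathcal G$, we obtain $\mathcal R_n\ge\mathcal B_n-o(\varepsilon^2p)$.

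Together with (4.15), (4.17), and (4.19), this shows that

$$
\liminf_{n\to\infty}\frac{\mathcal R_n}{\kappa(\alpha)D_AP}\ge\prod_{i=0}^{A-1}\Big(1-\frac iq\Big)\cdot\frac{\int_\Xi(\psi-v\sqrt\delta)\,d\xi}{\int_{\mathbb R^A}\psi\,d\xi}.
$$

The functions $\psi$ and $v$ are bounded on $\Lambda^A$. Let $\delta\to0$, then $M\to\infty$, and then $q\to\infty$. The right side tends to one. ∎

## 5. AUTOMATIC CHOICE OF THE WEIGHTS

The weights of Theorem 2 depend on $s_S$, $L_S$, and $\sigma$. We now select them by Mallows's $C_L$ criterion [12], with a slightly inflated variance estimate. The argument follows the usual pattern for this criterion; compare Li [11], Kneip [9], and [1, Section 5]. The family $\mathcal S$ is again arbitrary and may depend on $n$.

**Assumption A.3.** The errors are independent, with mean zero and common variance $\sigma^2>0$, and $E\exp(U_i^2/C_0^2)\le2$. The constants $\sigma$ and $C_0$ are fixed.

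**Assumption A.4.** $A$ is fixed. For fixed constants, $1/2<\alpha_0\le\alpha_S\le\alpha_1$ and $0<L_0\le L_S\le L_1$ for all $S$. Moreover, $\beta_n=Dn^{-2\alpha_0/(2\alpha_0+1)}\to0$.

Apart from the family $\mathcal S$, the procedure requires knowledge of $\alpha_0$ only. Let $\mathcal H_n$ be the set of matrices (2.2) with trigonometric series functions and weights $(|k|/h_S)^{-2t_S}$, where, separately for each $S$,

$$
h_S\in\{1,\dots,n\},\qquad t_S\in\big\{|S|\alpha_0+i/(\log n)^2:\ i=0,\dots,\lfloor(\log n)^3\rfloor\big\}.
$$

Let $H_0$ correspond to $t_S=|S|\alpha_0$ and $h_S=\lceil n^{1/(|S|(2\alpha_0+1))}\rceil$. Put

$$\gamma_n=\beta_n^{1/4}+1/\log n,\qquad\hat\sigma^2=(1+\gamma_n)\|Y-H_0Y\|_n^2 .$$

Choose $\hat H\in\mathcal H_n$ to minimize

$$
|Y-HY|^2+2\hat\sigma^2\operatorname{tr}H. \tag{5.1}
$$

**THEOREM 4.** *Under Assumptions A.2–A.4,*

$$
\mathrm{MASE}(\hat HY,g)\le(1+o(1))\sum_{S\in\mathcal S}\kappa(\alpha_S)P(|S|,s_S,L_S),
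$$

*uniformly over designs, over the parameters $(s_S,L_S)$, and over $g$.*

**Comment.** By Theorem 3, the constant in Theorem 4 cannot be reduced. No condition on leverages or on the eigenvalues of a Gram matrix is required. The conditions on the errors are, however, stronger than those of Theorem 2.

**Proof of Theorem 4.** Let $T_n$ be $n$ times the sum in the theorem, and write $\gamma=\gamma_n$. By (4.2), $T_n$ is at least a positive constant times $Dn^{1/(2\alpha_1+1)}$. Define

$$
\ell(H)=|HY-g|^2,\qquad R(H)=E\ell(H)=|(I-H)g|^2+\sigma^2\operatorname{tr}H^2,
$$

$$
N(H)=2U'(I-H)g-2(U'HU-\sigma^2\operatorname{tr}H).
$$

The criterion (5.1) equals

$$
|U|^2+\ell(H)+N(H)+2(\hat\sigma^2-\sigma^2)\operatorname{tr}H. \tag{5.2}
$$

First, we identify a good member $H_*$ of $\mathcal H_n$. Round each $s_S$ down to a grid point $t_S$, which can only enlarge the Sobolev ball. Round the corresponding solution of (4.4) up to an integer. These solutions tend to infinity uniformly and are $o(n)$. Since $n^{O(1/(\log n)^2)}\to1$, the two roundings change (4.3) by a factor $1+o(1)$, uniformly in $S$. Inspection of (3.1) also gives $\eta\le3\varphi$. Hence (3.3), (3.4), and (4.6) imply

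$$
R(H_*)\le(1+o(1))T_n,\qquad\sigma^2\operatorname{tr}H_*=O(T_n). \tag{5.3}
$$

The same bounds give $R(H_0)=O(n\beta_n)$.

Next, we control the random terms. We use the sub-Gaussian tail bound and the Hanson–Wright inequality [16]. For a vector $u$, a symmetric matrix $B$ with $\|B\|\le1$, and $t\ge1$, these state that each of the inequalities

$$
|u'U|\le C|u|\sqrt t,\qquad|U'BU-\sigma^2\operatorname{tr}B|\le C(\|B\|_F\sqrt t+t) \tag{5.4}
$$

holds with probability at least $1-2\exp(-t)$. Here and below, $C$ depends only on $C_0$ and $\sigma$. Apply (5.4) with $u=(I-H)g$, $u=H(I-H)g$, $B=H$, and $B=H^2$. In each case $|u|^2\le R(H)$ or $\sigma^2\|B\|_F^2\le R(H)$. Thus, with probability at least $1-8\exp(-t)$,

$$
|N(H)|+|\ell(H)-R(H)|\le\gamma R(H)+Ct/\gamma. \tag{5.5}
$$

Let

$$\Delta=\max_{H\in\mathcal H_n}\big(|N(H)|+|\ell(H)-R(H)|-\gamma R(H)\big)_+ .$$

Since $\log|\mathcal H_n|=O(D\log n)$, a union bound and integration of the tail give $E\Delta=O(D(\log n)^2)=o(T_n)$.

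Now take $t=\sqrt n$, and use (5.5) with $H=H_0$ and (5.4) with $B=I$. Outside an event of probability at most $10\exp(-\sqrt n)$,

$$\ell(H_0)/n=O(\beta_n+n^{-1/2}\log n)=o(\gamma^2),\qquad\|U\|_n^2=\sigma^2+o(\gamma).$$

These bounds imply $\|Y-H_0Y\|_n^2=\sigma^2+o(\gamma)$. For large $n$, the event $\mathcal A=\{\sigma^2\le\hat\sigma^2\le(1+3\gamma)\sigma^2\}$ therefore has probability at least $1-10\exp(-\sqrt n)$.

On $\mathcal A$, comparison of (5.2) at $\hat H$ and at $H_*$ gives

$$
(1-\gamma)R(\hat H)\le(1+\gamma)R(H_*)+6\gamma\sigma^2\operatorname{tr}H_*+2\Delta .
$$

Also, $\ell(\hat H)\le(1+\gamma)R(\hat H)+\Delta$. By (5.3), $E[\ell(\hat H)1_{\mathcal A}]\le(1+o(1))T_n$.

Finally, the components are uniformly bounded under Assumptions A.2 and A.4, so

$$\ell(\hat H)\le2|(I-\Pi)g|^2+2|U|^2=O(nD^2)+2|U|^2 .$$

Since $D=o(n)$ and $E|U|^4=O(n^2)$, the Cauchy–Schwarz inequality gives $E[\ell(\hat H)1_{\mathcal A^c}]=o(1)$. Division by $n$ completes the proof. ∎

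## NOTES

1. If the regressors are random and the assumptions on the errors hold conditionally on them, the upper bounds hold conditionally, and hence unconditionally, for the average squared error at the sample points.

2. Restricting $k$ to $\mathbb Z_*^a$ is the usual normalization under which a component integrates to zero in each of its arguments. The condition $s>a/2$ is exactly what makes evaluation at a design point a bounded functional on the Sobolev ball.
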